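# Rewriting Bayesian Network Programs for Smaller BDDs, With and Without Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic programming language Dice performs exact inference by compiling a program to binary decision diagrams (BDDs). Two programs for the same model can compile to BDDs of very different sizes. We ask how small the BDD can be made by *any* rewriting of the program. We study Bayesian networks with full tables, $K$-valued variables drawn bit by bit, and one Boolean query. The table entries are symbolic. A rewriting may flip coins whose biases are entries or constants, as often as it likes, and it must preserve the output distribution exactly for all values of the entries.

We (1) prove that, for every fixed graph, the smallest BDD of an observation-free rewriting has size $K^r$ up to a factor polylogarithmic in $K$, where $r$ is the number of registers needed to evaluate the graph without recomputation, (2) deduce that reordering the `let` bindings is optimal up to that factor, (3) exhibit networks with no evidence whose BDDs shrink from exponential to polynomial size if and only if the rewriting may insert `observe`, and (4) show that for these networks one observation that fails with exponentially small probability is enough.

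## 1 Introduction

Exact inference in Dice [Holtzen et al. 2020] has two phases. The program is compiled to BDDs over its coin flips, and the probabilities of the flips are then supplied to a weighted model count. The second phase is linear in the size of the BDDs, so that size largely decides which programs are feasible.

The size belongs to the program text and not to the model. Holtzen et al. remark that equivalent programs can perform very differently, and later work uses this freedom by merging flips or re-encoding integers [Cheng et al. 2021; Cao et al. 2023]. This suggests a question: *given a model, what is the smallest BDD of any program that expresses it?* Lower bounds for a fixed Boolean formula do not answer it, because a rewriting changes the formula. It can add flips, use a parameter many times, or replace the model's generative story with an unrelated one.

We answer the question for observation-free programs that express Bayesian networks with symbolic tables. Let $G$ be a fixed directed acyclic graph whose variables are $k$-bit words, and let $K=2^k$. The optimal size lies between $\Omega(K^r/\log^{2r}K)$ and $O(K^r)$, where $r$ is the *register number* of $G$. The lower bound holds for every exactly equivalent observation-free program and every variable order, and also for free BDDs and decision-DNNFs. The original program attains the upper bound once its bindings are reordered.

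The register number depends on the directions of the edges, and it can be far larger than treewidth or pathwidth. This gives `observe` a second use. A program can guess a value early and later observe that the guess was right. It then pays only for pathwidth, as if the edges had no direction. Our lower bound shows that no observation-free program can imitate this. So Dice's accepting formula, which was introduced to express evidence, makes some models *without* evidence exponentially more succinct.

The contributions of this paper are as follows:

- We illustrate the problem on a ladder-shaped network (Section 2) and define the rewritings that we allow (Section 3).
- We determine the optimal exponent of observation-free rewritings for every graph, and give a lower bound that also applies to growing graphs (Section 4).
- We prove an exponential separation between rewritings with and without observations, and show that it persists when observations almost never fail (Section 5).
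- We examine the assumptions behind these results (Section 6).

All proofs are in Appendix A. Besides the correctness of Dice compilation, they use one outside result, the spread lemma, which is stated there.

## 2 An Overview of the Problem

### 2.1 A Ladder

The *ladder* $G_h$ runs a Markov chain forward and then passes a message back along it. Each capitalized function below draws from its own table.

```
let x1 = X1() in let x2 = X2(x1) in ... let xh = Xh(x(h-1)) in
let yh = Yh(xh) in ... let y2 = Y2(x2, y3) in let y1 = Y1(x1, y2) in
T(y1)
```

Variable elimination computes the output probability with $O(hK^3)$ operations. A BDD in program order is much larger. While it draws `yh`, it must remember all of `x1`, …, `xh`, because each is needed on the way back. This takes about $K^{h+1}$ nodes.

### 2.2 Observations as an Optimization

The next program guesses each message first and checks it afterwards.

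```
let x1 = X1() in let y1 = uniform() in let out = T(y1) in
// for i = 1, ..., h-1:
  let y(i+1) = uniform() in
  let _ = observe Yi(xi, y(i+1)) == yi in
  let x(i+1) = X(i+1)(xi) in
let _ = observe Yh(xh) == yh in out
```

Each joint assignment receives its original probability times $K^{-h}$, and normalization removes this factor. At most three words are needed at a time, so the BDDs have $O(hkK^3)$ nodes.

### 2.3 Why Recomputation Fails

If the tables were deterministic, observations would be unnecessary: the program could forget `xi` and recompute it from the start. With random tables, a second run of the chain produces a different `xi`. The program must either keep the first value or wait until the two runs agree. A Dice program cannot wait indefinitely, and without `observe` it cannot give up.

This intuition is not a proof. A rewriting need not compute the network's variables at all, and it might store hashes, counts or fragments of many samples. Section 4 handles all such programs by converting their BDDs to monotone circuits.

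## 3 Parametric Programs

### 3.1 Syntax & Semantics

Core Dice has Booleans, tuples, `let`, `if`, non-recursive functions, `flip` and `observe`. A *parametric program* is a closed core program of Boolean type in which the argument of each `flip` is a constant in $[0,1]$ or a *parameter name*. A name may occur in many flips, and these flips are independent. A *valuation* gives each name a value in $[0,1]$.

Dice compiles a program to two formulas, with one variable for each flip of the inlined program. The formula $\varphi$ says that the result is true, and $\gamma$ says that all observations succeed. Neither depends on the valuation. By the compilation correctness theorem of Holtzen et al. [2020], the program accepts with probability $\Pr[\gamma]$ and returns true with normalized probability $\Pr[\varphi\wedge\gamma]/\Pr[\gamma]$. For an observation-free program, $\gamma$ is identically true.

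**Definition 3.1.** A *rewriting* of a parametric program is a parametric program over the same names that has the same normalized output distribution under every valuation.

We place no limit on the length of a rewriting or on the time needed to find it. The *BDD size* of a program in a given variable order is the largest number of non-terminal nodes among the BDDs for $\varphi$, $\gamma$ and $\varphi\wedge\gamma$. Our lower bounds allow a more general target.

**Definition 3.2.** A *diagram* (decision-DNNF) is a rooted acyclic graph with terminals true and false and two kinds of binary nodes. A *decision node* tests a variable that does not occur below it. A *conjunction node* has children that share no variable. The *size* is the number of non-terminal nodes.

Every BDD, in any order, and every free BDD is a diagram.

### 3.2 Network Programs

Let $G$ be a directed acyclic graph with a unique sink $t$. Let $V$ be the set of its other nodes, with $n=|V|\ge1$, and let $\mathrm{pa}(v)$ be the set of parents of $v$. Each node of $V$ holds a word of $k\ge1$ bits, and $t$ holds one bit. We write $K=2^k$, and logarithms are base 2.

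A *row* for $v$ is an assignment $u$ of words to $\mathrm{pa}(v)$. The program $\mathrm{Net}(G,k)$ draws the words in a topological order, one bit at a time. If $v$ has row $u$ and its bits so far form the string $z$, its next bit is `flip` $\theta[v,u,z]$. The result is `flip` $\theta[t,u]$, where $u$ is the row of $t$. All these names are distinct. This is the bitwise encoding of Cao et al. [2023], and it expresses every conditional probability table.

### 3.3 Graph Measures

**Definition 3.3.** For a topological order $v_1,\dots,v_n$ of $V$, let
$$R_i=\{v_i\}\cup\{v_j: j<i\text{ and }v_j\text{ has a child outside }\{v_1,\dots,v_{i-1}\}\}.$$
The *register number* $r(G)$ is the minimum, over topological orders, of $\max_i|R_i|$.

Up to conventions, this is the one-shot pebbling number from register allocation [Sethi 1975].

**Definition 3.4.** The *bag number* $b(G)$ is the least $b$ for which there is a sequence of subsets of $V$, each of size at most $b$, with two properties. Each node of $V$ occurs in an interval of the sequence, and each *family* $(\{v\}\cup\mathrm{pa}(v))\setminus\{t\}$, for $v\in V\cup\{t\}$, lies in one of the subsets.

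Thus $b(G)-1$ is the pathwidth of the moral graph with $t$ deleted. The sets $R_i$ show that $b(G)\le r(G)$. The third measure affects only lower-order factors when $G$ is fixed.

**Definition 3.5.** A *routing* chooses, for each $p\in V$, a node $d(p)$ and a directed path, possibly of length zero, from each child of $p$ to $d(p)$. A node *carries* $p$ if it lies on one of these paths. The *load* $\mu(G)$ is the minimum, over routings, of the largest number of nodes carried by one node.

Taking $d(p)=t$ for all $p$ shows that $\mu(G)\le n$.

**Example 3.6.** The ladder has a single topological order, and $r(G_h)=h+1$. The bags $\{x_i,y_i,y_{i+1}\}$ and $\{x_i,x_{i+1},y_{i+1}\}$ show that $b(G_h)\le3$. For $i<h$, let $d(x_i)=y_i$, with the path $x_{i+1}\to y_{i+1}\to y_i$. Route each other node to its only child. This shows that $\mu(G_h)\le3$.

## 4 Rewriting Without Observations

We give the upper bound first. The lower bound then comes in three stages. We build constraints that cannot be refuted with fewer than $r(G)$ registers, turn any diagram into a monotone circuit for a problem derived from those constraints, and bound the size of such circuits.

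### 4.1 Reordering Bindings

A *layered sampler* has finite sets of states $X_0,\dots,X_T$, with one state in $X_0$. A state in $X_i$, for $i<T$, is labeled with a name or constant. It flips the corresponding coin to choose between two successors in $X_{i+1}$. Each state in $X_T$ has a result bit and a pass bit.

**Lemma 4.1 (Layered Samplers).** *Every layered sampler can be written as a parametric program that observes the pass bit, returns the result bit, and has BDD size at most $\sum_{i<T}|X_i|$ in program order.*

**Proposition 4.2.** *With its bindings in a suitable topological order, $\mathrm{Net}(G,k)$ has BDD size at most $(n+1)K^{r(G)}$ in program order.*

### 4.2 Tags & Histories

A *constraint system* has a finite set of *slots*, a finite set $\Sigma$ of at least two *colors*, and a set of constraints. Each constraint has a *scope*, which is a set of slots, and is violated by certain colorings of its scope. The following notion is the combinatorial form of resolution width [Atserias and Dalmau 2008].

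**Definition 4.3.** A *$w$-strategy* is a nonempty family $\mathcal H$ of partial colorings, each defined on fewer than $w$ slots, such that:

1. $\mathcal H$ is closed under restriction;
2. each member extends within $\mathcal H$ to every superset of its domain that has fewer than $w$ slots;
3. no member violates a constraint whose scope lies in its domain.

We now define a system $\Phi_G$. Informally, each draw of a variable receives a tag, and a history records which draws of earlier variables a value was computed from.

Let $r=r(G)$, $m=\lceil\log r\rceil$ and $M=2^m$, so that $r\le M<2r$. A *tag* is a string of $m$ bits. Fix a routing of load $\mu=\mu(G)$, and let $\mathrm{car}(v)$ be the set of nodes carried by $v$. A *history* for $v$ is a function from $\mathrm{car}(v)$ to tags, or the symbol $\top$, which stands for a conflict.

An *input* for $v\in V\cup\{t\}$ is a tuple $\iota=((q_p,j_p))_{p\in\mathrm{pa}(v)}$, where $q_p$ is a history for $p$ and $j_p$ is a tag. It determines a history $g_v(\iota)$. We set $g_v(\iota)=\top$ if some $q_p$ is $\top$, or if the relation
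$$\bigcup_{p\in\mathrm{pa}(v)}\bigl(q_p\cup\{(p,j_p)\}\bigr)$$
gives two tags to one node. Otherwise $g_v(\iota)$ is the restriction of this relation to $\mathrm{car}(v)$. The restriction is total, since a node carried by $v$ is a parent of $v$ or is carried by one. Every node carries its parents, so in this case $g_v(\iota)$ maps each parent $p$ to $j_p$.

The slots of $\Phi_G$ are the pairs $(v,q)$, where $v\in V$ and $q$ is a history for $v$. The colors are the tags and one extra color, *dead*. An input $\iota$ is *present* if each slot $(p,q_p)$ has color $j_p$. There is one constraint for each node and input:

- For $v\in V$, the scope of $(v,\iota)$ consists of the slots $(p,q_p)$ and $(v,g_v(\iota))$. It is violated if $\iota$ is present and $(v,g_v(\iota))$ is dead.
- The scope of $(t,\iota)$ consists of the slots $(p,q_p)$. It is violated if $\iota$ is present and $g_t(\iota)\ne\top$.

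**Lemma 4.4 (Fresh Tags).** *The system $\Phi_G$ has an $r(G)$-strategy.*

The strategy answers each recomputation with a fresh tag. A conflict-free history at the sink then yields an evaluation of $G$ without recomputation.

### 4.3 From Diagrams to Monotone Circuits

Fix a constraint system and a set of $\Lambda$ *indices*. A *pattern* is a partial function from slots to indices, which we view as a set of pairs. Introduce a Boolean variable $z_{c,\alpha}$ for each constraint $c$ and each pattern $\alpha$ whose domain is the scope of $c$. We use two kinds of assignments to these variables.

- A *placement* is a total function $D$ from slots to indices. It makes $z_{c,\alpha}$ true if and only if $\alpha\subseteq D$.
- A *painting* is a function $C$ from slot–index pairs to colors. It makes $z_{c,\alpha}$ true if and only if the coloring $\sigma\mapsto C(\sigma,\alpha(\sigma))$ does not violate $c$.

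A *separator* is a circuit of binary AND and OR gates, over these variables and the two constants, that is true on all placements and false on all paintings. Its size counts gates, variables and constants.

**Lemma 4.5 (Monotone Simulation).** *Let $K\ge4M^{\mu+1}$. Suppose that the formula $\varphi$ of an observation-free rewriting of $\mathrm{Net}(G,k)$ has a diagram of size $S$. Then $\Phi_G$ has a separator of size at most $5S$ for $\Lambda=K/(4M^{\mu+1})$.*

The proof splits each word into an address, a check bit and a tag. Tests of address bits become OR gates, tests of tag bits become AND gates, and check bits supply the variables.

### 4.4 The Optimal Size

The last ingredient is a lifting lemma in the style of Garg et al. [2018], Lovett et al. [2022] and de Rezende and Vinyals [2025]. We prove the version that we need, because our application can afford no loss in the exponent. Here $B$ is the absolute constant of the spread lemma.

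**Lemma 4.6 (Lifting).** *Suppose that a constraint system with $N\ge1$ slots and colors $\Sigma$ has a $w$-strategy. Then every separator has size at least $(\Lambda/L^2)^w$, where $L=3B|\Sigma|\,w\log(2N\Lambda|\Sigma|)$.*

Together these lemmas give our main result.

**Theorem 4.7 (Optimal Observation-Free Size).** *Fix $G$, and let $r=r(G)$. The minimum BDD size over all observation-free rewritings of $\mathrm{Net}(G,k)$ and all variable orders is $\Omega(K^r/\log^{2r}K)$ and $O(K^r)$, with constants depending on $G$. The same holds for the minimum size of a diagram for $\varphi$.*

This follows from Proposition 4.2 and the next bound, which is uniform in the graph.

**Theorem 4.8 (Uniform Lower Bound).** *There is an absolute constant $c_0$ with the following property. For all $G$ and $k$, every diagram for the formula $\varphi$ of an observation-free rewriting of $\mathrm{Net}(G,k)$ has size at least*
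$$\left(\frac{K}{c_0\,(2r)^{\mu+5}\log^2(2nK)}\right)^{r},\qquad\text{where }r=r(G)\text{ and }\mu=\mu(G).$$

## 5 Rewriting With Observations

### 5.1 Guessing & Checking

The transformation of Section 2.2 applies to every graph.

**Proposition 5.1.** *$\mathrm{Net}(G,k)$ has a rewriting with one observation that accepts with probability $K^{-n}$ and has BDD size at most $4(2nk+1)K^{b(G)}$ in program order.*

This construction is the familiar replacement of a draw by a uniform guess and a likelihood factor. What is new is that observation-free programs cannot match it.

**Theorem 5.2 (Exponential Separation).** *Let $K=2^k$ be the least power of two that is at least $h^9$. The observation-free program $\mathrm{Net}(G_h,k)$ has length polynomial in $h$, and it has a rewriting with one observation whose BDD size is polynomial in $h$. For all large $h$, every diagram for the formula $\varphi$ of any observation-free rewriting has size at least $2^h$.*

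### 5.2 Observations That Rarely Fail

The program of Proposition 5.1 rejects almost every execution, so one might attribute the separation to conditioning on a rare event. On the ladder, however, an exponentially small chance of rejection is enough.

**Theorem 5.3 (Rare Rejection).** *For all $h,k,\lambda\ge1$, the program $\mathrm{Net}(G_h,k)$ has a rewriting with one observation and BDD size $\lambda\,(hK)^{O(1)}$ in program order that accepts with probability at least $1-2^{-\lambda}$ under every valuation.*

The program recovers $x_{i-1}$ by rerunning the chain until it hits the stored $x_i$. Cutting this search off would bias the result against unlikely values of $x_i$. We cancel the bias exactly by searching for *every* value and requiring all the searches to succeed. A little noise in the chain makes that likely, and the noise is itself conditioned away.

## 6 Discussion & Analysis

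### 6.1 Which Assumptions Matter?

*Symbolic parameters.* If a rewriting could use arbitrary functions of the table entries as biases, it could perform inference itself and return a single flip. Some restriction is therefore necessary. Ours follows Dice's separation of structure from parameters. It does not limit optimizations that exploit zeros or repeated numbers in a particular table.

*Exactness.* Deleting the observation in Theorem 5.3 leaves a small observation-free program with additive error at most $2^{-\lambda}$. So Theorem 4.8 fails for additive approximation. On the other hand, its proof uses only valuations into $\{0,\frac12,1\}$ under which the network's output is certain. It therefore holds for every observation-free program that is correct under those valuations. This includes programs that approximate both output probabilities within any multiplicative factor.

*The encoding.* Holtzen et al. use a one-hot encoding of `discrete`. Suppose that an observation-free program accesses the rows of the nodes in $V$ only by calling `discrete`, and that its BDD keeps the flips of each call consecutive. At each node where a path can enter such a block, substitute the tree of $K-1$ tests that draws the same value bitwise. The result is a diagram for a rewriting in our sense, at most $K$ times larger. So Theorem 4.8 transfers with the loss of a factor $K$. We prove no bound for programs that use the individual one-hot parameters freely.

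### 6.2 What Do the Bounds Mean for a Compiler?

For a fixed graph and large domains, scheduling is the only observation-free optimization needed to reach the best exponent. Dynamic variable reordering, duplicated flips and decomposable conjunctions cannot lower it further. A compiler that wants a lower exponent must insert observations, use properties of the numbers, or move to a target beyond decision-DNNF.

Our upper bounds concern the final BDDs. We do not analyze the intermediate BDDs built by Dice's compilation rules, and we do not claim that Proposition 5.1 is optimal.

## 7 Related Work

To our knowledge, earlier work does not determine the compiled size over all programs that express a model, or show that observations make evidence-free models more succinct.

*Optimizing discrete programs.* Cheng et al. [2021] and Cao et al. [2023] give particular transformations that shrink Dice's BDDs. Peterseim and Lopuhaä-Zwakenberg [2026] obtain fixed-parameter inference algorithms based on treewidth by passing through string diagrams. Theorem 5.2 shows that observation-free rewriting alone cannot give BDD compilation a polynomial guarantee in $n$ and $K$, even on networks of treewidth two.

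*Lower bounds for knowledge compilation.* Razgon [2014] and Amarilli et al. [2020] relate the size of compiled formulas to undirected width measures. Jukna et al. [1999] show that a function can be hard for free BDDs although it and its negation have small nondeterministic read-once programs. That is the nearest analogue of Theorem 5.2. These results fix the Boolean function, whereas a rewriting can change it and can consult each parameter any number of times.

*Pebbling and branching programs.* With deterministic tables, our networks become the tree and DAG evaluation problems [Cook et al. 2012; Wehr 2011]. Pebbling lower bounds are known there for restricted branching programs, such as thrifty ones, and they fail for general ones [Cook and Mertz 2024]. The ladder is easy with deterministic tables, since three pebbles suffice when recomputation is allowed. Our bound has a different source: repeated draws can disagree.

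*Monotone complexity.* Komarath et al. [2020] show that pathwidth gives the exact exponent of monotone algebraic branching programs for homomorphism polynomials. The register number can exceed pathwidth by any amount, so a bound of that kind cannot give Theorem 4.7. Our Lemma 4.6 uses the approximation method of Razborov [1985], with sunflowers used as in the lifting theorems cited in Section 4.4, and we claim no novelty for that method. The new steps are the system $\Phi_G$, its strategy, and its embedding in the network's parameters.

*Bernoulli factories and hazards.* An observation-free parametric program is a Bernoulli factory with a bounded number of flips [Keane and O'Brien 1994; Paes Leme and Schneider 2022], and Theorem 4.8 bounds its number of states. Valuations into $\{0,\frac12,1\}$ correspond to the ternary inputs of hazard-free computation. Ikenmeyer et al. [2019] connect that subject to monotone circuits. Our two families of valuations correspond to the two players' inputs in the game of Ikenmeyer et al. [2023].

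## 8 Conclusion

We determined, up to polylogarithmic factors for each fixed graph, the smallest BDD that an exact observation-free Dice program can have for a bitwise-encoded Bayesian network with symbolic tables. Its exponent is the register number. Inserting observations lowers the exponent to at most the bag number, and on ladders the saving is exponential even if the observation almost never fails.

Three questions remain. The logarithmic factors in Theorem 4.7 may be unnecessary. Our lower bound is trivial when all variables are Boolean, and a different measure must govern that case. Finally, experiments are needed to learn whether inserting observations helps on networks met in practice.

## A Proofs

### A.1 Key Lemmas

Call a family of $d$-element sets *$L$-spread* if it has at least $L^d$ members and each nonempty set $T$ lies in at most $L^{d-|T|}$ of them.

**Lemma A.1 (Spread Lemma** [Alweiss et al. 2020; Rao 2020], in the form of [Bell et al. 2021, Theorem 3]**).** *There is a constant $B\ge1$ with the following property. Let $d\ge2$, let $0<\delta,\varepsilon\le\frac12$, and let $L\ge B\delta^{-1}\log(d/\varepsilon)$. Take an $L$-spread family of $d$-element subsets of a finite set $X$, and select each element of $X$ independently with probability $\delta$. Then some member is entirely selected with probability at least $1-\varepsilon$.*

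The statement also holds for $d=1$, since $(1-\delta)^L\le\varepsilon$.

**Lemma A.2 (Colored Spread Lemma).** *Let $|\Sigma|\ge2$, $0<\varepsilon\le\frac12$, $d\ge1$ and $L\ge B|\Sigma|\log(d/\varepsilon)$. Give each member of an $L$-spread family of $d$-element subsets of $X$ its own coloring by $\Sigma$. Then a uniformly random $C:X\to\Sigma$ extends one of these colorings with probability at least $1-\varepsilon$.*

*Proof.* The graphs of the colorings form an $L$-spread family in $X\times\Sigma$. Apply Lemma A.1 with $\delta=1/|\Sigma|$. Then, for each $x\in X$ in turn, replace the independent selection in $\{x\}\times\Sigma$ by the selection of one uniform element.

No replacement lowers the probability of success. To see this, fix the selection outside $\{x\}\times\Sigma$, and recall that each graph has at most one element in $\{x\}\times\Sigma$. Either success is already certain, or there is a set $A\subseteq\Sigma$ such that success occurs exactly when an element of $\{x\}\times A$ is selected. The probability of this changes from $1-(1-\delta)^{|A|}$ to $\delta|A|$, which is no smaller. ∎

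A *flower* with *kernel* $\alpha$ is a family of sets $\beta\supsetneq\alpha$, all of one size, whose differences $\beta\setminus\alpha$ form an $L$-spread family.

**Lemma A.3.** *Every family of more than $L^i$ sets of size $i$ contains a flower.*

*Proof.* Consider the sets $\alpha$ that lie in more than $L^{i-|\alpha|}$ members. The empty set qualifies, and no set of size $i$ or more does. Choose an inclusion-maximal one. By maximality, the members that contain it form a flower. ∎

### A.2 Lemma 4.1 and Proposition 4.2

*Proof of Lemma 4.1.* Encode states as tuples. For each layer, the program makes one flip for each label used in the layer, and then computes the next state with conditionals. In program order the variables are grouped by layer. Each path of the state graph tests one variable from each group, so the state graph is an ordered BDD. Labeling its final states by the result bit, the pass bit, or their conjunction gives $\varphi$, $\gamma$, or $\varphi\wedge\gamma$. Reducing a BDD does not increase its size. ∎

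*Proof of Proposition 4.2.* Take an order that attains $r(G)$. The formula of $\mathrm{Net}(G,k)$ is that of a layered sampler with one layer per bit. While $v_i$ is drawn, the state consists of the words of $R_i\setminus\{v_i\}$ and a proper prefix of the word of $v_i$. These $k$ layers have $K^{|R_i|-1}(K-1)$ states in total. The layer for $t$ has $K^{|\mathrm{pa}(t)|}$ states, and $\mathrm{pa}(t)\subseteq R_n$. Summing gives the bound. ∎

### A.3 Lemma 4.4

*Proof.* Consider a game on a *record*, which is a partial coloring of at most $r-1$ slots and is initially empty. A move erases a recorded slot, or adds an unrecorded one if there is room.

Call a slot $(v,q)$ *proper* if $q\ne\top$. A recorded proper slot $(v,q)$ *mentions* the pair $(p,j)$ if $q(p)=j$, or if $v=p$ and the slot has color $j$. No node carries itself, so a slot mentions at most one tag for each node. An added slot $(v,q)$ is colored as follows.

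1. If $q=\top$, it receives the all-zero tag.
2. If $q\ne\top$ and some present input $\iota$ has $g_v(\iota)=q$, it receives the first tag $j$ such that no recorded slot mentions $(v,j)$. There is such a tag because $M\ge r$. We fix one such $\iota$ as the *witness* of the move.
3. Otherwise it is dead.

Let $\mathcal H$ be the set of reachable records. Conditions 1 and 2 of Definition 4.3 hold by construction. We verify condition 3.

*Constraints at $v\in V$.* Suppose that a record violates $(v,\iota)$, and let $q=g_v(\iota)$. The slot $(v,q)$ is dead, so $q\ne\top$. Hence each slot $(p,q_p)$ is proper, and $q(p)=j_p$. Consider the slot of the scope that was added most recently. If it is $(v,q)$, then $\iota$ was present at that time, and rule 2 would have given it a tag. If it is $(p,q_p)$, then it received $j_p$ while $(v,q)$ mentioned $(p,j_p)$, which rule 2 forbids.

*Constraints at $t$.* Suppose that a play ends in a record that violates $(t,\iota)$. Call each application of rule 2 to a slot $(v,q)$ an *event* of $v$ with history $q$. The event is *active* until that slot is next erased. Its *parent events* are the active events that recorded the slots of its witness. They exist because those slots are proper and are colored with tags. After the last move, append one event of $t$, with witness $\iota$ and history $g_t(\iota)\ne\top$.

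Let $\mathcal E$ be the least set of events that contains this last event and is closed under taking parent events. Every node has a path to $t$, so every node has an event in $\mathcal E$.

We claim that each node $v$ has exactly one event $e_v$ in $\mathcal E$. This holds for $t$. Proceeding in reverse topological order, assume it for all proper descendants of a node $p\in V$. For each edge $v\to v'$ between these descendants, $e_v$ is then a parent event of $e_{v'}$.

Let $e\in\mathcal E$ be an event of $p$ that assigned the tag $j$. It is a parent event of $e_v$ for some child $v$ of $p$. The routing path from $v$ to $d(p)$ gives a chain of events $e,e_v,\dots,e_{d(p)}$, each a parent event of the next. The history of $e_v$ maps $p$ to $j$. Every node on the path carries $p$, and none of the histories is $\top$, so all of them map $p$ to $j$. This has two consequences.

- The tag $j$ can be read from the history of $e_{d(p)}$, so it does not depend on the choice of $e$.
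- Each event in the chain is still active when the next occurs. So the record mentions $(p,j)$ at all times between $e$ and $e_{d(p)}$.

If $\mathcal E$ had two events of $p$, both would assign $j$ and both would precede $e_{d(p)}$. The later one would then break rule 2. This proves the claim.

Order $V$ as $v_1,\dots,v_n$ by the times of these events. This order is topological, and each $e_v$ stays active until the events of all the children of $v$ have occurred. So immediately after $e_{v_i}$, the record contains a slot for every node of $R_i$. Hence $\max_i|R_i|\le r-1$, contradicting the definition of $r$. ∎

### A.4 Lemma 4.5

*Proof.* **Fields.** Read each word, from its first bit to its last, as a tuple $(q,a,\kappa,j)$. The field $q$ has $\mu m+1$ bits, which suffices for an injective encoding of the at most $M^\mu+1$ histories of the node. The field $a$ is an index of $\log\Lambda$ bits, $\kappa$ is one *check bit*, and $j$ is a tag. The lengths sum to $k$. We call $(q,a)$ the *address*.

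A name $\theta[v,u,z]$ is an address, check or tag parameter according to the bit that it draws. The names $\theta[t,u]$ also count as check parameters.

We associate a check parameter with each variable $z_{c,\alpha}$. Let $c=(v,\iota)$, and let $u$ be the row that gives each parent $p$ the word
$$(q_p,\ \alpha(p,q_p),\ 1,\ j_p).$$
If $v=t$, the parameter is $\theta[t,u]$. Otherwise it is $\theta[v,u,(q,\alpha(v,q))]$, where $q=g_v(\iota)$. This association is injective. Call the check parameters in its image *regular* and the others *irregular*.

**Valuations for placements.** For a placement $D$, define $\vartheta_D$ as follows.

- Tag parameters are $\frac12$.
- A regular parameter is $1$ if $D$ makes its variable true. All other check parameters are $0$.
- For each $v\in V$ and input $\iota$, consider the row with words $(q_p,D(p,q_p),1,j_p)$. Its address parameters are set to $0$ or $1$ so that the address drawn is $(q,D(v,q))$, where $q=g_v(\iota)$. All remaining address parameters are $0$.

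By induction in topological order, with probability one each node $v\in V$ draws a word of the form $(q,D(v,q),1,j)$. So the network returns true with probability one.

**Valuations for paintings.** For a painting $C$, define $\vartheta_C$ as follows.

- Address parameters are $\frac12$.
- A regular parameter is $\frac12$ if $C$ makes its variable true. All other check parameters are $0$.
- Suppose that the address drawn at $v$ is $(q,a)$, where $q$ encodes a history and $C((v,q),a)$ is a tag. Then the tag parameters are set to $0$ or $1$ so that this tag is drawn. All remaining tag parameters are $0$.

We show that the network returns true with probability zero. Suppose that an execution of positive probability returns true. Then the parameter used at $t$ is positive, hence regular, so all parents of $t$ have check bit 1. Likewise, a node with check bit 1 used a positive regular parameter, so its parents have check bit 1.

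It follows that every $v\in V$ draws a word $(q_v,a_v,1,j_v)$ with $q_v=g_v(\iota_v)$, where $\iota_v=((q_p,j_p))_{p\in\mathrm{pa}(v)}$. Moreover, the coloring $(v,q_v)\mapsto C((v,q_v),a_v)$ violates none of the constraints $(v,\iota_v)$, for $v\in V\cup\{t\}$.

By induction in topological order, the slot $(v,q_v)$ has color $j_v$, and $q_v$ is the restriction of $p\mapsto j_p$ to $\mathrm{car}(v)$. For the first statement, $\iota_v$ is present by the induction hypothesis, so the slot is not dead, and the tag drawn equals its color. For the second, the relation that defines $g_v(\iota_v)$ is contained in the function $p\mapsto j_p$, so it has no conflict. The same reasoning shows that $\iota_t$ is present and $g_t(\iota_t)\ne\top$. Thus $(t,\iota_t)$ is violated, a contradiction.

**The circuit.** For each node $s$ of the diagram we define a monotone circuit $T_s$. Terminals become constants. Otherwise let $s_0,s_1$ be the children of $s$, with $s_0$ the false branch if $s$ is a decision node.

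| Node $s$ | $T_s$ |
|---|---|
| tests a flip of an address parameter | $T_{s_0}\vee T_{s_1}$ |
| tests a flip of a tag parameter | $T_{s_0}\wedge T_{s_1}$ |
| tests a flip of a regular parameter with variable $z$ | $T_{s_0}\vee(z\wedge T_{s_1})$ |
| tests a flip of an irregular parameter or of a constant below 1 | $T_{s_0}$ |
| tests a flip of the constant 1 | $T_{s_1}$ |
| conjunction | $T_{s_0}\wedge T_{s_1}$ |

Let $P_s$ be the probability that the formula at $s$ is true. Distinct flips are independent, even when they share a name. So $P_s=(1-\theta)P_{s_0}+\theta P_{s_1}$ at a decision node of bias $\theta$, and $P_s=P_{s_0}P_{s_1}$ at a conjunction. We prove by induction that
$$P_s(\vartheta_D)=1\implies T_s(D)=1,\qquad P_s(\vartheta_C)=0\implies T_s(C)=0.$$
If a convex combination of probabilities is 1, or is 0, then so is each term of positive weight. This gives each case.

- *Address.* Under $\vartheta_D$ some child has probability 1. Under $\vartheta_C$ the bias is $\frac12$, so both children have probability 0.
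- *Tag.* Under $\vartheta_D$ the bias is $\frac12$, so both children have probability 1. Under $\vartheta_C$ some child has probability 0.
- *Regular.* Under $\vartheta_D$ the bias equals the value of $z$, and the child that it selects has probability 1. Under $\vartheta_C$ the bias is below 1, so $P_{s_0}=0$. If $z$ is true, the bias is positive, and $P_{s_1}=0$ as well.
- *Irregular or constant.* The chosen child has positive weight under both valuations.
- *Conjunction.* A product of probabilities is 1 only if both factors are, and 0 only if one of them is.

The rewriting is observation-free, so at the root $P_s$ is the network's probability of returning true. The circuit at the root is therefore a separator. It has at most $2S$ gates, $S$ variables and two constants. Since $\varphi$ is not constant, $S\ge1$, and the total is at most $5S$. ∎

### A.5 Lemma 4.6

*Proof.* Let $\mathcal H$ be a $w$-strategy, and let $\varepsilon=(2N\Lambda|\Sigma|)^{-2w}$. Then $L\ge2$, and $L\ge B|\Sigma|\log(d/\varepsilon)$ for all $1\le d<w$. Suppose that a separator has size less than $(\Lambda/L^2)^w$.

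Call a pattern *small* if it has fewer than $w$ pairs. There are at most $(2N\Lambda)^w$ small patterns. To *close* a family of small patterns, repeatedly add the kernel of a flower contained in it, until no new kernel can be added. By Lemma A.3, a closed family has at most $L^i$ inclusion-minimal members of size $i$. So it has at most $L^w$ minimal members in all.

Assign a closed family $\mathcal F_f$ to each node $f$ of the circuit.

- The constant false gets the empty family, and the constant true gets $\{\emptyset\}$.
- A variable $z_{c,\alpha}$ gets $\{\alpha\}$ if $\alpha$ is small, and the empty family otherwise.
- An OR gate gets the closure of the union of its children's families.
- An AND gate gets the closure of the family of small patterns $\alpha_0\cup\alpha_1$, where $\alpha_0$ and $\alpha_1$ are minimal members of its two children's families.

**The output family is nonempty.** Call a placement $D$ *bad at a variable* $z_{c,\alpha}$ if $\alpha\subseteq D$ and $|\alpha|\ge w$. Call it *bad at an AND gate* if it contains minimal members $\alpha_0,\alpha_1$ of the children's families with $|\alpha_0\cup\alpha_1|\ge w$.

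A uniform placement contains a given set of at least $w$ pairs with probability at most $\Lambda^{-w}$. So it is bad at a given node with probability at most $L^{2w}\Lambda^{-w}$. By the assumption on size, some placement $D$ is bad nowhere.

By induction, every node $f$ that is true on $D$ has a member of $\mathcal F_f$ contained in $D$. At an AND gate, take minimal members of the children's families inside $D$; their union is small because $D$ is not bad. The other cases are immediate. The output is true on $D$, so its family has a member $\alpha^*$.

**Some painting is accepted.** A *colored pattern* is a pair $(\alpha,\chi)$, where $\alpha$ is a small pattern and $\chi\in\mathcal H$ has the same domain. A painting $C$ *matches* it if $C(\sigma,\alpha(\sigma))=\chi(\sigma)$ throughout that domain.

Consider a gate $f$, a kernel $\alpha$ added while closing its family, and a colored pattern $(\alpha,\chi)$. For each member $\beta$ of the flower that caused $\alpha$ to be added, fix an extension $\chi_\beta\in\mathcal H$ of $\chi$ to the domain of $\beta$. Call $C$ *bad for* $(f,\alpha,\chi)$ if it matches $(\alpha,\chi)$ but none of the $(\beta,\chi_\beta)$.

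Lemma A.2, applied to the sets $\beta\setminus\alpha$, shows that a uniform painting is bad for a given triple with probability at most $\varepsilon$. The circuit has fewer than $\Lambda^w$ nodes. So the probability of being bad for some triple is at most
$$\Lambda^w\,(2N\Lambda)^w\,|\Sigma|^w\,\varepsilon=(2N|\Sigma|)^{-w}<|\Sigma|^{-w}.$$

By conditions 1 and 2 of Definition 4.3, there is a colored pattern $(\alpha^*,\chi^*)$. A uniform painting matches it with probability at least $|\Sigma|^{-w}$. We can therefore fix a painting $C$ that matches it and is bad for no triple.

We claim that if $\alpha\in\mathcal F_f$ and $C$ matches a colored pattern $(\alpha,\chi)$, then $f$ is true on $C$. We use induction on the circuit and, within a gate, on the order in which patterns were added.

- For constants the claim is immediate.
- For a variable $z_{c,\alpha}$, it holds because $\chi$ does not violate $c$.
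- An initial member at an OR gate belongs to a child's family, so that child is true.
- For an initial member $\alpha_0\cup\alpha_1$ at an AND gate, both restrictions of $\chi$ lie in $\mathcal H$, so both children are true.
- For an added kernel, $C$ matches some $(\beta,\chi_\beta)$ with $\beta$ already in the family, because $C$ is not bad.

Applying the claim to $(\alpha^*,\chi^*)$ shows that the separator is true on the painting $C$, a contradiction. ∎

### A.6 Theorems 4.7 and 4.8

*Proof.* Let $c_0=45B^2$, and let $S$ be the size of the diagram. The formula $\varphi$ is not constant, so $S\ge1$. If $K<4M^{\mu+1}$, the claimed bound is below 1 and there is nothing to prove.

Otherwise apply Lemmas 4.4, 4.5 and 4.6 with $w=r$ and $\Lambda=K/(4M^{\mu+1})$. The system $\Phi_G$ has $N\le2nM^\mu$ slots and $|\Sigma|=M+1\le\min(2M,2r)$ colors. Hence $2N\Lambda|\Sigma|\le2nK$ and $L\le6Br^2\log(2nK)$. We obtain
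$$5S\ \ge\ \left(\frac{\Lambda}{L^2}\right)^{r}\ \ge\ \left(\frac{K}{9B^2(2r)^{\mu+5}\log^2(2nK)}\right)^{r},$$
which gives Theorem 4.8. For fixed $G$ this bound is $\Omega(K^r/\log^{2r}K)$. Together with Proposition 4.2, it gives Theorem 4.7. ∎

### A.7 Proposition 5.1 and Theorem 5.2

*Proof of Proposition 5.1.* We describe a layered sampler that walks along an optimal sequence of bags. When a node enters, the sampler guesses its word with $k$ fair flips. When the node leaves, the sampler forgets the word.

Each family is processed once, in the first bag that contains it. For $v\in V$, let $u$ be the guessed row. For each proper prefix $z$ of the guessed word of $v$, the sampler flips $\theta[v,u,z]$, and it clears the pass bit unless the outcome is the next guessed bit. For $t$, it flips $\theta[t,u]$ and stores the outcome as the result.

The probability of guessing given words, passing, and storing a given result is $K^{-n}$ times the network's probability of those words and that result. So the program is a rewriting, and it accepts with probability $K^{-n}$. There are $2nk+1$ layers of at most $4K^{b(G)}$ states each, and Lemma 4.1 applies. ∎

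*Proof of Theorem 5.2.* The program has $O(hK^3)$ parameters, and $K<2h^9$, so its length is polynomial in $h$. Proposition 5.1 and Example 3.6 give a rewriting of BDD size $O(hkK^3)$. Theorem 4.8 gives the lower bound
$$\left(\frac{K}{c_0(2h+2)^8\log^2(4hK)}\right)^{h+1}.$$
The base is $\Omega(h/\log^2h)$, which is at least 2 for large $h$. ∎

### A.8 Theorem 5.3

*Proof.* Let $\eta=1/(4h)$ and $J=\lceil4hK\ln(4hK)\rceil$. Write $P_i(a\mid a')$ for the table of $x_i$. Define a *noisy chain* $\xi_1,\dots,\xi_h$ in which each step is independently *marked* with probability $\eta$. A marked step draws a uniform word, and an unmarked step draws from $P_i(\cdot\mid\xi_{i-1})$. Here $\xi_0=x_0$ is a fixed dummy value.

Let $\pi_i(a)=\Pr[\xi_i=a]$. Then $\pi_0(x_0)=1$, and $\pi_i(a)\ge\eta/K$ for $i\ge1$. A *trial of length $i$* is a fresh run of the first $i$ steps of the noisy chain.

A *round* first sets $x_h$ to the endpoint of a trial of length $h$. Then, for $i=h,\dots,1$, it does the following.

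1. It draws $y_i$ from its table.
2. For each word $a$, it runs a separate batch of $J$ trials of length $i$. The round fails unless, for every $a$, some trial in the batch for $a$ ends in $a$.
3. In the batch for $a=x_i$, it takes the first trial that ends in $x_i$, and sets $x_{i-1}$ to that trial's $\xi_{i-1}$. The round fails if that trial's last step was marked.

Finally the round draws the result from the table of $t$. A round that has failed continues with default values.

Step 2 succeeds with probability
$$Z_i=\prod_a\bigl(1-(1-\pi_i(a))^J\bigr),$$
which does not depend on $x_i$. Given success, the trial chosen in step 3 is distributed as a trial conditioned on $\xi_i=x_i$. So, given $x_i$, steps 2 and 3 succeed and produce a particular $x_{i-1}$ with probability
$$Z_i\cdot\frac{\pi_{i-1}(x_{i-1})\,(1-\eta)\,P_i(x_i\mid x_{i-1})}{\pi_i(x_i)}.$$

Multiply these factors with the initial factor $\pi_h(x_h)$ and the table entries for the $y_i$ and $t$. The terms $\pi_i$ cancel. Hence a round succeeds with given values of all the variables with probability $Z$ times their probability in the network, where $Z=(1-\eta)^h\prod_iZ_i$. Since $(1-\eta/K)^J\le1/(4hK)$, we have $Z\ge\frac34\cdot\frac34>\frac12$ under every valuation.

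The program runs $\lambda$ independent rounds, keeps the result of the first successful one, and observes that there was one. Its normalized output distribution is exactly that of the network, and it accepts with probability $1-(1-Z)^\lambda\ge1-2^{-\lambda}$.

This program is a layered sampler with $O(\lambda h^2kKJ)$ layers, in which step 3 is carried out while the batch runs. The layer determines all loop counters. The state holds $O(1)$ bits and at most five words: during step 2 these are $x_i$, $y_i$, the chosen $x_{i-1}$, and two consecutive words of the current trial. Lemma 4.1 gives BDD size $O(\lambda h^2kJK^6)=\lambda\,(hK)^{O(1)}$. ∎
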